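# Best, Worst and Typical Critical Delays for a Given Flow Matrix in Acyclic Multipath Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guidelines for deploying Active Queue Management (AQM) in acyclic multipath networks have been based on the flow matrix, which records the fraction of traffic that each router forwards to each neighbour. Many assignments of flows to paths share one flow matrix. This paper asks whether they also share one critical delay, the round-trip time (RTT) at which local stability is lost. We use a TCP fluid model with a common RTT, a hard threshold policy at every congested router, and an equilibrium in which all paths have the same window. In every such network memoryless routing is optimal, and its critical delay equals that of a single router with the same per-flow goodput. If no path meets more than two congested routers, all routings are optimal. At each greater depth this can fail, and we find the exact worst case. Finally, for symmetric fabrics with a spectral gap, $L\to\infty$ tiers and $N\gg L^4$ flows, we find the limiting critical delay of a uniformly random routing with the given flow matrix. It is governed by a Katz-type resolvent with attenuation factor $\lim N^{-1/(2L)}$.

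**Index Terms.** Active queue management, multipath routing, local stability, products of projections, random matrices.

## I. Introduction

Queues that remain full add to the latency of every flow that crosses them [1]. AQM policies shorten these queues by dropping packets early. The drops reach the TCP sources one RTT later, and the resulting feedback loop oscillates when the RTT is too large. The critical delay is therefore a basic measure of an AQM deployment.

Gupta et al. [2] studied this measure in acyclic multipath networks. They describe the traffic by a flow matrix $R$ and one average window, deploy a threshold policy at one router, and derive conditions for local stability. They propose choosing that router by a Katz centrality computed from $R$ and the capacities.

When several routers are congested, each needs a queue policy, and a prior question arises: *does the flow matrix determine the critical delay?* The matrix fixes the load on every link. It does not say which flows that meet at one router meet again further downstream.

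Classical stability conditions for networks, such as [3], [4], assume that every link sees the sending rates of the sources. They omit the effect of a congested router on the traffic that it passes on. The closest work that includes this effect is that of Tang et al. [5], who exhibit unstable queues in a multi-link network with equal RTTs and constant windows. Correlation between the routing decisions of successive switches has also been studied, as a cause of uneven loads [6]. We are not aware of earlier work comparing the stability of routings whose link loads are identical.

We make this comparison at equilibria where all paths have the same window, as in [2], and obtain three results.

1. *Best routing.* If each flow chooses its next hop without regard to its past, the single-router critical delay is exact, for any acyclic topology and any number of congested routers. No routing does better (Theorem 1).
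2. *Worst routing.* We find the exact range of critical delays when a path can meet up to $L$ congested routers. The range is a single point only for $L\le2$. For each $L\ge3$, one flow matrix realises all of it (Theorem 2).
3. *Typical routing.* In deep symmetric fabrics with a spectral gap and $N\gg L^4$ flows, we find the limiting critical delay of a random routing (Theorem 3). If $N$ is subexponential in $L$, the limit is strictly below the memoryless value, unless every router splits its flows evenly over the whole next tier.

The second result uses the recent description of Bargmann invariants [7], [8]. The third rests on the spectral sensitivity of non-normal matrices [9]. Its proof adapts the Schur-complement method that Sjöstrand and Vogel [10] use for bidiagonal matrices with independent Gaussian noise. Here the noise comes from the routing, and its entries are dependent.

Section II sets up the model. Section III derives the stability condition and treats the best and worst routings, and Section IV treats random routings. Section V draws guidelines, and Section VI concludes.

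## II. Mathematical Modelling

Consider $N$ long-lived TCP flows entering the network at one edge router. As in [2], they have a common constant RTT $\tau$, and all delay is placed in the feedback to the sources.

### A. Network of routers: flow matrix and routings

Number the routers in topological order, with the edge router first. The flow matrix $R$ is strictly upper triangular and row substochastic. The fraction of flows visiting router $j$ is $T_j$, where $T=(I-R^T)^{-1}\mathrm e_1$. Routers with $T_j=0$ are discarded.

Each flow keeps to one path. A *routing* is a probability distribution $\pi$ on paths from the edge router, under which a fraction $T_jR_{jl}$ of the flows uses each link $j\to l$. The *memoryless routing* gives the path $r=(j_1,\dots,j_m)$ the weight

$$\pi^0_r=R_{j_1j_2}\cdots R_{j_{m-1}j_m}\Big(1-\sum_lR_{j_ml}\Big).$$

Call $r$ *admissible* if $\pi^0_r>0$. Every routing is supported on admissible paths.

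### B. Transmission control protocol: fluid model

Let $w_r$ be the average window on path $r$, and let $s_r$ be the probability that a packet survives that path. The fluid model of [2], [11], [12], applied to each path, is

$$\tau\dot w_r(t)=\Big(\alpha w_r(t)^{k-1}s_r(t-\tau)-\beta w_r(t)\big(1-s_r(t-\tau)\big)\Big)w_r(t-\tau).\tag{1}$$

Here $\alpha,\beta>0$ and $0\le k\le1$, which covers all the variants tabulated in [2]. NewReno has $(\alpha,\beta,k)=(1,\frac12,0)$.

### C. Active queue management

The threshold policy drops arrivals once the queue reaches $q_{th}$. Let $y_j$ be the arrival rate at router $j$ and $C_j$ its capacity. While $y_j>C_j$, the queue is held at $q_{th}$ and the excess is dropped. While $y_j<C_j$, nothing is dropped. Near an equilibrium with $y_j\ne C_j$ for all $j$, the drop probabilities $p_j$ are thus given by

$$p_j=\Big(1-\frac{C_j}{y_j}\Big)^+,\qquad y_j=\frac N\tau\sum_{r\ni j}\pi_rw_r\prod_{l\in r,\ l<j}(1-p_l),\qquad s_r=\prod_{j\in r}(1-p_j).\tag{2}$$

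This drop law is standard [12]. The equations are evaluated in topological order.

### D. Closed-loop network model

Equations (1) and (2) form the closed loop. We call the network *balanced* if, under $\pi^0$, it has an equilibrium with a common window $w^*>0$ and with $y_j\ne C_j$ for all $j$. We assume this throughout. Every admissible path then has survival probability

$$s(w^*)=\frac{\beta w^*}{\alpha (w^*)^{k-1}+\beta w^*}<1,$$

and each flow has goodput $c=w^*s(w^*)/\tau$. Let $J=\{j:y_j>C_j\}$ be the set of *congested* routers, which is nonempty. The *depth* is the largest number of congested routers on an admissible path.

Any admissible route into $j$ can be joined to any admissible route out of $j$. Since the total survival probability is constant, the probability $h_j$ of surviving up to $j$ does not depend on the route taken to $j$. Hence $y_j=NT_jh_jw^*/\tau$ under every routing. *All routings therefore share this equilibrium*, with the same windows, loads and drop probabilities.

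Our main examples are *fabrics*. An uncongested edge router spreads the flows evenly over the first of $L$ tiers, each with $n$ routers. A doubly stochastic matrix $Q$ gives the flow fractions between consecutive tiers. Each router in tier $\ell$ has capacity $Nc_\ell/n$, where $c_1>\dots>c_L=c$.

Define $w^*$ by $w^*s(w^*)=c\tau$. The fabric is balanced, with all tiers congested, whenever $s(w^*)<c_L/c_1$. We take $c_L/c_1$ close enough to $1$ for this to hold at all RTTs up to the single-router critical delay found below. For NewReno, $c_L/c_1\ge0.88$ suffices.

## III. Stability Analysis

Put $u_r=\log(w_r/w^*)$, and regard $u$ as an element of $L^2(\pi)$. For $j\in J$, define the unit vector $\phi_j(r)=\mathbf 1\{j\in r\}/\sqrt{T_j}$.

Suppose that the logarithms of the path rates arriving at $j$ are perturbed by $v$. The equilibrium rates there are proportional to $\pi_r$. To first order, (2) gives

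$$\delta\log(1-p_j)=-\delta\log y_j=-T_j^{-1}\sum_{r\ni j}\pi_rv_r.$$

The router thus replaces $v$ by its orthogonal projection $v-\langle\phi_j,v\rangle\phi_j$. Let $\Pi$ be the product of these projections, applied in topological order. Then $\delta\log s=\Pi u-u$, and (1) linearises to

$$\tau\dot u(t)=-a\,u(t)-b\,(I-\Pi)u(t-\tau),\qquad b=\beta w^*,\quad a=(2-k)\big(1-s(w^*)\big)b.$$

The characteristic equation is

$$\prod_{\mu\in\operatorname{spec}\Pi}\Big(\lambda\tau+a+b(1-\mu)e^{-\lambda\tau}\Big)=0.\tag{3}$$

We call the equilibrium *stable* if all the roots have negative real part. This implies local exponential stability of the nonlinear model [13]. Since $\Pi$ is a singular contraction, its eigenvalues lie in the closed unit disc and include $0$.

### A. Necessary and sufficient condition

Fix $|\mu|\le1$, and put $\nu=1-\mu$, $\varepsilon=a/b$ and $z=\lambda\tau/b$. The corresponding factor of (3) vanishes when

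$$z+\varepsilon+\nu e^{-bz}=0.$$

If $|\nu|\le\varepsilon$, a root with $\operatorname{Re}z\ge0$ forces $z=0$ and $\nu=-\varepsilon$. This is impossible because $\operatorname{Re}\nu\ge0$.

If $|\nu|>\varepsilon$, hold $\varepsilon$ fixed and treat $b$ as a delay. At $b=0$ the only root is stable. Roots can reach the imaginary axis only at $\pm\mathrm i\omega$, where $\omega^2=|\nu|^2-\varepsilon^2$. They do so when

$$b\omega\equiv\pi/2+\arcsin(\varepsilon/|\nu|)\pm\arg\nu\pmod{2\pi}.$$

Every crossing is to the right, since $\operatorname{Re}(dz/db)^{-1}=|\nu|^{-2}$ there. The factor is therefore stable exactly when

$$\Phi(w^*,\mu):=\frac{b\sqrt{|\nu|^2-\varepsilon^2}}{\pi/2-|\arg\nu|+\arcsin(\varepsilon/|\nu|)}<1,\tag{4}$$

where we set $\Phi=0$ for $|\nu|\le\varepsilon$.

The function $\Phi$ is continuous. As $w^*$ grows, $b$ increases and $\varepsilon$ decreases, so $\Phi$ increases strictly wherever it is positive. For $\mu\ne1$ it runs from $0$ to $\infty$, and equals $1$ at a unique window $w(\mu)$. Define

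$$\theta(\mu)=w(\mu)\,s(w(\mu)),\qquad\theta(1)=\infty.$$

This is a continuous map from the closed unit disc to $(0,\infty]$, determined by the TCP parameters alone. Since $c\tau=w^*s(w^*)$ increases with $w^*$, we have proved the following.

**Proposition 1.** *The equilibrium of a balanced network is stable under the routing $\pi$ if and only if*

$$\tau<\tau_c(\pi):=\frac1c\min_{\mu\in\operatorname{spec}\Pi}\theta(\mu).\tag{5}$$

In general, $\tau_c$ is evaluated at the given equilibrium. In a fabric, $c$ and $\Pi$ do not vary with $\tau$, so $\tau_c$ is the RTT at which stability is first lost.

We need two properties of $\theta$.

* **(P1)** It is strictly increasing on $[-1,1]$. Indeed, for real $\nu$, the function $\Phi$ increases strictly with $\nu$ wherever it is positive.
* **(P2)** Its minimum over a compact subset of the disc is attained on the boundary of that subset. To see this, let $\mu_*\neq1$ be a minimiser and take $w^*=w(\mu_*)$. The values of $\mu$ whose factors are not stable form the set $\{1+(z+\varepsilon)e^{bz}:\operatorname{Re}z\ge0\}$. This set is connected, is unbounded and contains $\mu_*$, so it meets the boundary.

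*Remark 1.* If one congested router carries all the flows, the eigenvalues lie in $\{0,1\}$ and $\tau_c=\theta(0)/c$. The factor with $\mu=0$ is the limit of the characteristic equation in [2] as the sigmoid used there tends to the threshold policy. Since $0$ is always an eigenvalue, $\tau_c(\pi)\le\theta(0)/c$ for every routing.

### B. Memoryless routing

Let $U$ be the strictly upper triangular part of the Gram matrix of the $\phi_j$:

$$U_{jl}=\frac{\pi\{r:j,l\in r\}}{\sqrt{T_jT_l}},\qquad j<l,\quad j,l\in J.$$

We use the familiar link between successive projections and the Gauss–Seidel method [14]. Let $Ex=\sum_jx_j\phi_j$. Then $\Pi u=u-Ex$, where $x_j=\langle\phi_j,u-\sum_{l<j}x_l\phi_l\rangle$. Hence $\Pi=I-E(I+U^T)^{-1}E^*$.

Suppose that $\pi$ uses $P$ paths. Sylvester's determinant identity, together with $E^*E=I+U+U^T$, yields

$$\det(\mu I-\Pi)=(\mu-1)^{P-|J|}\det M(\mu),\qquad M(\mu)=\mu(I+U^T)+U.\tag{6}$$

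The polynomial $\det M$ is monic, and its roots lie in the closed unit disc. As $\theta(1)=\infty$, the minimum in (5) may be taken over these roots.

Now take $\pi=\pi^0$. The congested routers on a path form a Markov chain. Let $\tilde R_{jl}$ be the probability that $l$ is the next congested router after $j$, and put $A_{jl}=\sqrt{T_j/T_l}\,\tilde R_{jl}$. For $j\le l$, the probability of visiting both routers is $T_j[(I-\tilde R)^{-1}]_{jl}$. Thus $I+U=(I-A)^{-1}$, and

$$(I-A^T)\,M(\mu)\,(I-A)=\mu I-A^TA+(1-\mu)A.\tag{7}$$

Group the routers of $J$ by the value of $h_j$, in decreasing order. If $A_{jl}\ne0$, then $h_l=h_j(1-p_j)<h_j$. So $A$ is strictly block upper triangular. If $(A^TA)_{ll'}\ne0$, then $l$ and $l'$ have a common predecessor in the chain, and $h_l=h_{l'}$. So $A^TA$ is block diagonal.

The last term of (7) therefore does not affect the determinant. Since $\det(I-A)=1$,

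$$\det M(\mu)=\det(\mu I-A^TA).$$

The roots are real and nonnegative, and hence lie in $[0,1]$. Property (P1) and Remark 1 now give our first result.

**Theorem 1.** *In every balanced acyclic network, of any depth,*

$$\max_\pi\tau_c(\pi)=\tau_c(\pi^0)=\theta(0)/c.$$

*Remark 2.* The numbers $h_j$ play a role similar to that of a consistent ordering in Young's theory of relaxation methods [15].

### C. Arbitrary routings

Let the depth be at most $L$, where $L\ge2$. Define the *height* of $j\in J$ as the largest number of congested routers on an admissible route up to and including $j$.

Heights increase strictly along admissible paths. If two routers share no admissible path, their vectors $\phi_j$ are orthogonal and their projections commute. We may thus sort the factors of $\Pi$ by height. This gives $\Pi=P_L\cdots P_1$, with each $P_\ell$ an orthogonal projection.

Let $\Pi v_0=\mu v_0$ with $\mu\ne0$ and $v_0\ne0$, and put $v_\ell=P_\ell v_{\ell-1}$. Replacing $P_\ell$ by the orthogonal projection onto the line through $v_\ell$ leaves this sequence unchanged. The new product has rank one, so $\mu$ is its trace.

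By [7, Corollary 6] (see also [8]), the trace of a product of $L$ rank-one orthogonal projections lies in

$$\Omega_L=\big\{z^L:z\in\operatorname{conv}(1,\zeta,\dots,\zeta^{L-1})\big\},\qquad\zeta=e^{2\pi\mathrm i/L}.$$

This set also contains $0$. By the open mapping theorem, its boundary lies in the image of the edges of the polygon. Hence (P2) gives

$$c\,\tau_c(\pi)\ge\theta_L:=\min_{0\le x\le1}\theta\big((1-x+x\zeta)^L\big).\tag{8}$$

For $L=2$ the argument of $\theta$ ranges over $[0,1]$, so $\theta_2=\theta(0)$. For $L\ge3$, the choice $x=\frac12$ gives the argument $-\cos^L(\pi/L)<0$, so $\theta_L<\theta(0)$.

We next show that the bound is attained. Let $L\ge3$, and let $x\in(0,1)$ be a minimiser in (8). Take a fabric whose routers in each tier are labelled by $\mathbb Z_L$, with $Q_{y,y}=1-x$ and $Q_{y,y+1}=x$.

Give each flow a uniform label $X_0\in\mathbb Z_L$ and an independent bit $\xi$ of mean $x$. Route it through router $X_\ell=X_0+\ell\xi$ in tier $\ell$. This routing has the prescribed flow matrix, and $\xi$ is independent of each $X_\ell$.

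Tier $\ell$ subtracts the conditional mean given $X_\ell$. Put $v_\ell=\zeta^{X_\ell}(\xi-x)$, so that $v_{\ell-1}=\zeta^{X_\ell}\zeta^{-\xi}(\xi-x)$. Centring any function $f(\xi)$ gives $(f(1)-f(0))(\xi-x)$. Therefore

$$P_\ell v_{\ell-1}=\zeta^{-1}(1-x+x\zeta)\,v_\ell.$$

As $v_L=v_0$, the number $(1-x+x\zeta)^L$ is an eigenvalue of $\Pi$, and equality holds in (8). The vectors $v_\ell$ realise, within a network, the two-dimensional states of [16], which are extremal for $\Omega_L$.

Mixtures of this routing with $\pi^0$ have the same flow matrix. By (6), their critical delays depend continuously on the mixing weight. We have proved the following.

**Theorem 2.** *In a balanced network of depth at most $L$, where $L\ge2$, every routing satisfies*

$$\theta_L\le c\,\tau_c(\pi)\le\theta(0).$$

*The two bounds coincide if and only if $L=2$. For each $L\ge3$ there is a fabric with $L$ tiers of $L$ routers, with fixed flow matrix and capacities, whose routings attain every value between the bounds.*

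#### Numerical computations

Take NewReno, three tiers of three routers, $x=\frac12$ and $c=100$ packets/s. Solving $\Phi=1$ gives $\theta(0)\approx3.29$, so memoryless routing is stable up to about $32.9$ ms. The routing above uses six paths and has the eigenvalue $-\frac18$. Since $\theta(-\frac18)\approx2.88$, it is unstable at $30$ ms. Every link carries the same equilibrium load under both routings.

## IV. Random Routing

Fix a symmetric stochastic $n\times n$ matrix $Q$ with rational entries, where $n\ge2$. Let $q_1,\dots,q_{n-1}$ be its eigenvalues on $\mathbf 1^\perp$, and assume the spectral gap $\sigma:=\max_i|q_i|<1$.

Take $N$ such that all the numbers $NQ_{xy}/n$ are integers. An *assignment* gives each of $N$ labelled flows a path through the fabric, with exactly $NQ_{xy}/n$ flows on each link $x\to y$ between consecutive tiers. Let $\pi$ be the routing produced by a uniformly random assignment. Its flow matrix is exactly the prescribed one.

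For $0\le\gamma\le1$, define

$$\Sigma_\gamma=\{0\}\cup\bigcup_{i=1}^{n-1}\big\{\mu:|\mu-q_i^2|\le\gamma\,|q_i|\,|1-\mu|\big\}.$$

Each set in the union is a closed disc or a point. The identity

$$|\mu-q^2|^2-q^2|1-\mu|^2=(1-q^2)(|\mu|^2-q^2)$$

shows that $\Sigma_\gamma\subseteq\Sigma_1=\{|\mu|\le\sigma\}$.

**Theorem 3.** *For these fabrics, let $L\to\infty$ with $N/L^4\to\infty$ and $N^{-1/(2L)}\to\gamma$. Then*

$$c\,\tau_c(\pi)\longrightarrow\min_{\mu\in\Sigma_\gamma}\theta(\mu)\qquad\text{in probability}.$$

*In particular, if $\log N=o(L)$, the limit is $\min_{|\mu|\le\sigma}\theta(\mu)$. This is strictly less than $\theta(0)$ unless all entries of $Q$ equal $1/n$.*

The last statement follows from (P1), because $-\sigma\in\Sigma_1$. The rest of this section proves the limit. The constant $C$ may change from line to line, and does not depend on $L$ or $N$. The symbols $O_P$ and $o_P$ denote orders in probability.

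### A. Fluctuations of the routing

Let $X_\ell(f)$ be the router of flow $f$ in tier $\ell$. The number of ways to extend an assignment by one tier does not depend on the earlier tiers. So, given $X_1,\dots,X_\ell$, each router independently splits its flows uniformly at random into groups of the prescribed sizes. As $Q$ is symmetric, reversing the tiers preserves the law.

**Lemma 1.** *Let $g$ be a function of the flows that is determined by $X_1,\dots,X_\ell$, with $|g|\le1$. Let $\bar g_m\in\mathbb C^n$ list its averages at the routers of tier $m$. For $m\ge\ell$,*

$$\mathbb E\|\bar g_m-Q^{m-\ell}\bar g_\ell\|^2\le C/N.$$

*Proof.* Write $\bar g_{m+1}=Q\bar g_m+\eta_m$. Each entry of $\eta_m$ has conditional mean zero. By the variance bound for sampling without replacement, its conditional variance is at most $n/N$. The entries sum to zero, so $\|Q^p\eta_m\|\le\sigma^p\|\eta_m\|$. Summing the errors gives a root mean square of at most $n/((1-\sigma)\sqrt N)$. ∎

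For $\ell<m$, the blocks of $U$ are

$$U_{\ell m}(x,y)=\frac nN\,\#\{f:X_\ell(f)=x,\ X_m(f)=y\}.$$

Their memoryless counterparts are $U^0_{\ell m}=Q^{m-\ell}$. Put $\Delta=U-U^0$. Lemma 1, applied to indicator functions, gives

$$\mathbb E\|\Delta_{\ell m}\|_F^2\le C/N,\qquad\|\Delta\|=O_P(LN^{-1/2}),\qquad\|\Delta\|^2=o_P(N^{-1/2}).\tag{9}$$

The last bound uses $N/L^4\to\infty$.

These blocks are doubly stochastic. Hence $M(\mu)$ preserves both the vectors that are constant on each tier and their orthogonal complement $\mathcal H=(\mathbf 1^\perp)^L$. On the first space it agrees with the memoryless matrix, whose roots lie in $[0,1]$. From now on we restrict all matrices to $\mathcal H$. Then $c\tau_c$ is the minimum of $\theta$ over $0$ and the roots of $\det M$.

The matrix $A$ of Section III-B has $Q$ on its block superdiagonal, so $\|A\|\le\sigma$. Setting $\mu=1$ in (7) gives

$$I+U^0+(U^0)^T=(I-A^T)^{-1}(I-A^TA)(I-A)^{-1}\succeq\frac{1-\sigma}{1+\sigma}\,I.\tag{10}$$

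The next lemma shows that the chance correlations between early and late tiers have order exactly $N^{-1/2}$.

**Lemma 2.** *Fix $\kappa\ge1$ and $\delta>0$. Let $\hat V$ and $\hat Y$ be deterministic matrices, each with $\kappa$ columns in $\mathcal H$ of bounded $\ell^1$ norm. Suppose that $\hat V$ is supported on tiers $\ell\le L/3$ and $\hat Y$ on tiers $\ell\ge2L/3$. Suppose also that $\hat V^*\hat V\succeq\delta I$ and $\hat Y^*\hat Y\succeq\delta I$. Then $G=\sqrt N\,\hat V^T\Delta\hat Y$ satisfies $\mathbb E\|G\|^2\le C$, and*

$$\mathbb P(|\det G|\le\epsilon_L)\to0\quad\text{for every sequence }\epsilon_L\to0.$$

*Proof.* The moment bound follows from the first estimate in (9) and the triangle inequality.

Let $g(f)\in\mathbb C^\kappa$ be $\sqrt n$ times the sum of the rows of $\hat V$ at the routers visited by $f$, written as a column. Define $g'(f)$ from $\hat Y$ in the same way. Both functions are bounded, and $G$ differs from

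$$N^{-1/2}\sum_fg(f)g'(f)^T$$

by a deterministic matrix.

Over all flows, $g$ has mean zero. For $v\in\mathbb C^\kappa$, the mean of $|v^Tg|^2$ is $(\hat Vv)^*(I+U+U^T)\hat Vv$. The same holds for $g'$ and $\hat Y$. By (9) and (10), there is $\delta'>0$ such that both covariance matrices are at least $2\delta'I$, with probability tending to one.

Let $\mathcal S$ be the set of $N/n$ flows at the first router of tier $\lfloor L/2\rfloor$. Apply Lemma 1 to the entries of $g$ and $gg^*$. With the tiers reversed, apply it to those of $g'$ and $g'g'^*$. Since $\sigma^{L/6}\to0$, their averages over $\mathcal S$ differ from their overall averages by $o_P(1)$. So both covariances over $\mathcal S$ are at least $\delta'I$, with probability tending to one.

Now exchange the downstream parts of the paths in $\mathcal S$ by an independent uniform permutation $\varpi$. This preserves the law of the assignment. Given the original assignment, the new value of $G$ is $\bar G+\Xi$, where

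$$\Xi=N^{-1/2}\sum_{f\in\mathcal S}g_0(f)\,g_0'(\varpi f)^T.$$

Here $g_0$ and $g_0'$ are $g$ and $g'$ centred over $\mathcal S$. The conditional mean $\bar G$ satisfies $\mathbb E\|\bar G\|^2\le C$, by Jensen's inequality.

Suppose that the lemma fails. Along a subsequence, we can then choose original assignments for which $\bar G$ is bounded, both covariance bounds hold, and the conditional probability of $|\det(\bar G+\Xi)|\le\epsilon_L$ stays away from zero. Pass to a further subsequence along which $\bar G\to\bar G_\infty$ and the real covariance matrix of $\Xi$ converges.

We use Hoeffding's combinatorial central limit theorem [17] in the following form. For an $m\times m$ array $d$ with zero row and column sums, the variance of $\sum_fd(f,\varpi f)$ is $\sum|d|^2/(m-1)$. If the arrays are real and uniformly bounded, and $m^{-2}\sum d^2\to s^2$, then $m^{-1/2}\sum_fd(f,\varpi f)$ converges in law to $\mathcal N(0,s^2)$.

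Applied to each real linear functional of $\Xi$, this shows that $\Xi$ converges in law to a Gaussian matrix $\Xi_\infty$ with the limiting covariance. For any complex matrix $\Lambda$,

$$\mathbb E\Big|\sum_{i,i'}\Lambda_{ii'}\Xi_{ii'}\Big|^2=\frac{\sum_{f,f'\in\mathcal S}|g_0(f)^T\Lambda\,g_0'(f')|^2}{N(|\mathcal S|-1)}\ge\frac{\delta'^2}{n}\|\Lambda\|_F^2.$$

Thus the support of $\Xi_\infty$, which is a real subspace, spans $\mathbb C^{\kappa\times\kappa}$ over $\mathbb C$. The nonzero complex polynomial $\det(\bar G_\infty+\cdot)$ cannot vanish identically on such a subspace. So $\det(\bar G_\infty+\Xi_\infty)\ne0$ almost surely, which contradicts the choice of assignments. ∎

### B. The determinant outside $\Sigma_\gamma$

Put $B=(I-A^T)M(I-A)$, so that $\det B=\det M$. By (7), $B=B^0+W$, where

$$B^0=\mu I-A^TA+(1-\mu)A,\qquad W=(I-A^T)(\mu\Delta^T+\Delta)(I-A).$$

In a real orthonormal eigenbasis of $Q$, the matrix $B^0$ is a direct sum of $L\times L$ upper bidiagonal blocks. Block $i$ has diagonal $(\mu,\mu-q_i^2,\dots,\mu-q_i^2)$ and constant superdiagonal $(1-\mu)q_i$. For $\mu\ne0$, define

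$$\rho_i=\frac{|\mu-q_i^2|}{|q_i||1-\mu|}\in[0,\infty],\qquad F_L(\mu)=\frac1L\log|\det B(\mu)|,\qquad F(\mu)=\sum_i\log|\mu-q_i^2|.$$

Let $\mathcal E$ be a compact set disjoint from $\Sigma_\gamma$. On $\mathcal E$, the diagonal entries of $B^0$ stay away from zero, and all the $\rho_i$ are at least some $\rho>\gamma$. The $(\ell,m)$ entry of the inverse of each block is then at most $C\rho^{-(m-\ell)}$ in modulus, for $m\ge\ell$.

If $\gamma=1$, it follows that $\|(B^0)^{-1}\|\le C$. If $\gamma<1$, we may take $\rho<1$. Then $\|(B^0)^{-1}\|\le C\rho^{-L}$, whereas $N^{-1/2}=(\gamma+o(1))^L$. In either case, (9) gives $\sup_{\mathcal E}\|(B^0)^{-1}W\|=o_P(1)$. As the dimension is $(n-1)L$, we obtain

$$\mathbb P(\det B\text{ has a root in }\mathcal E)\to0,\qquad\sup_{\mathcal E}|F_L-F|=o_P(1).\tag{11}$$

### C. The determinant inside $\Sigma_\gamma$

Fix $\mu\notin[0,1]$ such that no $\rho_i$ equals $\gamma$ or $1$, and some $\rho_i$ is less than $\gamma$. We show that, in probability,

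$$F_L(\mu)\longrightarrow F(\mu)+\sum_{i:\rho_i<\gamma}\log\frac{\gamma}{\rho_i}>F(\mu).\tag{12}$$

Let $\mathcal I=\{i:\rho_i<1\}$. Delete from $B$ the last row and the first column of each block in $\mathcal I$, and call the remaining matrix $B'$.

When $W=0$, the shortened blocks are lower bidiagonal with dominant diagonal $(1-\mu)q_i$. The other blocks have $\rho_i>1$. All these blocks have bounded inverses. Since $\|W\|=o_P(1)$,

$$\frac1L\log|\det B'|\to F(\mu)-\sum_{i\in\mathcal I}\log\rho_i.\tag{13}$$

Moreover, $|\det B|=|\det B'|\,|\det Z|$, where $Z$ is the $\mathcal I\times\mathcal I$ Schur complement of $B'$.

For $i\in\mathcal I$, let $V_i$ be the vector in block $i$ whose first entry is $1$ and for which $B^0V_i$ vanishes outside the last row. Let $Y_i$ be the vector in block $i$ whose last entry is $1$ and for which $Y_i^TB^0$ vanishes outside the first column. The two-term recurrences give

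$$|V_i(\ell)|\asymp\rho_i^{\ell},\qquad|Y_i(\ell)|=\rho_i^{L-\ell}.$$

Collect these vectors as the columns of $V$ and $Y$. Expanding $(B')^{-1}$ in a Neumann series yields

$$Z=Z^0+Y^TWV+O_P(\|W\|^2).$$

Here $Z^0$ is diagonal, with $Z^0_{ii}=(\mu-q_i^2)V_i(L)$, so $|Z^0_{ii}|\asymp\rho_i^L$.

Let $\hat V$ be $(I-A)V$ with the tiers $\ell>L/3$ set to zero. Let $\hat Y$ be $(I-A)Y$ with the tiers $\ell<2L/3$ set to zero. The discarded parts are exponentially small in $L$. Also $\hat Y^T\Delta\hat V=0$, because $\Delta$ is block upper triangular. With (9), this gives

$$Z=Z^0+\mu N^{-1/2}\big(G^T+o_P(1)\big),\qquad G=\sqrt N\,\hat V^T\Delta\hat Y.$$

The columns of $\hat V$ lie in different blocks, so they are orthogonal. They have bounded $\ell^1$ norms, and their Euclidean norms are at least $1-\sigma-o(1)$. The same is true of $\hat Y$. Lemma 2 therefore applies to $G$, and also to its principal submatrix $G_0$ on $\{i:\rho_i<\gamma\}$.

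Divide row $i$ of $Z$ by $Z^0_{ii}$ if $\rho_i>\gamma$, and by $\mu N^{-1/2}$ if $\rho_i<\gamma$. Up to $o_P(1)$, rows of the first kind become rows of the identity, and rows of the second kind become rows of $G^T$. The resulting determinant is $\det G_0+o_P(1)$. By Lemma 2, it is bounded and bounded away from zero in probability. Hence

$$\frac1L\log|\det Z|\to\sum_{i\in\mathcal I}\log\max(\rho_i,\gamma).$$

Adding (13) proves (12).

### D. The limiting critical delay

Write $\theta_*=\min_{\Sigma_\gamma}\theta$, and fix $\epsilon>0$. Apply (11) to the compact set $\{|\mu|\le1:\theta(\mu)\le\theta_*-\epsilon\}$. This gives $c\tau_c>\theta_*-\epsilon$ with probability tending to one. If $\theta_*=\theta(0)$, Remark 1 completes the proof.

Otherwise $\gamma>0$, and by (P1) and (P2) the minimum is attained at a boundary point $\mu_0\notin[0,1]$ of $\Sigma_\gamma$. Choose an open disc $D$ about $\mu_0$, inside the unit disc and disjoint from $[0,1]$, on which $\theta<\theta_*+\epsilon$.

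The disc $D$ contains a closed disc $\mathcal E$ of positive radius outside $\Sigma_\gamma$. It also meets the interior of one of the discs forming $\Sigma_\gamma$. So it contains a point $\mu_1$ at which (12) holds.

Suppose that, along a subsequence, the probability that $D$ contains no root stays away from zero. We can then choose assignments along it that have no root in $D$, and for which $F_L\to F$ on $\mathcal E$ and (12) holds at $\mu_1$.

These functions $F_L$ are harmonic on $D$. They are at most $(n-1)\log2$ there, since $\det B$ is monic with roots in the closed unit disc. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function. The limit equals $F$ on $\mathcal E$. As $F$ is harmonic on $D$, the two agree on all of $D$. This contradicts (12) at $\mu_1$.

Thus $D$ contains a root with probability tending to one, and in that event $c\tau_c<\theta_*+\epsilon$. This proves Theorem 3. ∎

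*Remark 3.* The values of $1-\mu$ on the discs forming $\Sigma_\gamma$ are the eigenvalues, on $\mathbf 1^\perp$, of

$$(I-Q^2)(I-zQ)^{-1},\qquad|z|\le\gamma.$$

The second factor is the resolvent that defines Katz centrality with attenuation $z$ [18]. In [2] the attenuation factor is a tuning parameter. Here it is complex, and its largest modulus is fixed by the number of flows and the depth.

## V. Guidelines for AQM Deployment

Setting $\varepsilon=0$ in (4) gives a condition that is sufficient for stability for all the TCP variants considered:

$$\beta w^*<\min_{\mu\in\operatorname{spec}\Pi\setminus\{1\}}\frac{\pi/2-|\arg(1-\mu)|}{|1-\mu|}.\tag{14}$$

For a single router this reads $\beta w^*<\pi/2$, which is the hard-threshold limit of the sufficient condition in [2]. Table I gives the minimum of the ratio in (14) over the sets found above. The rounded values are illustrations and are not used in any proof.

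**Table I.** The constant that replaces $\pi/2$.

| Routing | Set | Constant |
|---|---|---|
| Memoryless at any depth, or arbitrary at depth $\le2$ | $[0,1]$ | $\pi/2\approx1.57$ |
| Worst case at depth $3,\ 4,\ 5$ | $\Omega_L$ | $1.34,\ 1.16,\ 1.04$ |
| Random, in the limit $\gamma=1$, for $\sigma=\frac14,\ \frac12,\ \frac34$ | $\Sigma_1$ | $1.19,\ 0.93,\ 0.73$ |

Three guidelines follow for balanced networks.

First, the single-router test can be used unchanged if routing is memoryless, or if no admissible path crosses more than two congested routers.

Secondly, beyond that depth the routes themselves can matter. By Theorem 2, no metric computed from the flow matrix and capacities alone, including any centrality, decides stability in all cases. A controller that knows the routes can compute $\tau_c$ from (6), using only the number of flows shared by each pair of congested routers. Without that information, $c\tau<\theta_L$ is a safe rule, and it is the best rule that depends on the topology only through its depth.

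Thirdly, choosing routes at random is not a substitute for exact memorylessness in a deep fabric. With subexponentially many flows, the limit in Theorem 3 depends on $Q$ only through $\sigma$. It improves as the traffic mixes faster between tiers.

## VI. Conclusions

We asked whether the flow matrix of an acyclic multipath network determines its critical delay when every congested router uses the threshold policy. In balanced networks it does so up to depth two, and it can fail to do so at every greater depth. Memoryless routing always attains the single-router value. The worst case at each depth is given by (8), and the typical value in deep symmetric fabrics is given by Theorem 3.

These results concern local stability in a fluid model with a common constant RTT and a common equilibrium window. As in [2], the stable regime has small windows, below about four packets for NewReno. We have not carried out packet-level simulations. The corresponding questions for unequal windows and unequal RTTs remain open.

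## References

[1] J. Gettys and K. Nichols, "Bufferbloat: dark buffers in the Internet," *Commun. ACM*, vol. 55, no. 1, 2012.

[2] M. Gupta, A. Biju, R. Jain, D. Sharma and S. Manjunath, "Centrality-based deployment of queue policies in acyclic multipath routing networks," arXiv:2608.24131, 2026.

[3] R. Johari and D. K. H. Tan, "End-to-end congestion control for the Internet: delays and stability," *IEEE/ACM Trans. Netw.*, vol. 9, no. 6, 2001.

[4] H. Han, C. V. Hollot, Y. Chait and V. Misra, "TCP networks stabilized by buffer-based AQMs," in *Proc. IEEE INFOCOM*, 2004.

[5] A. Tang, L. L. H. Andrew, K. Jacobsson, K. H. Johansson, H. Hjalmarsson and S. H. Low, "Queue dynamics with window flow control," *IEEE/ACM Trans. Netw.*, vol. 18, no. 5, 2010.

[6] Y. Xu et al., "Hashing design in modern networks: challenges and mitigation techniques," in *Proc. USENIX ATC*, 2022.

[7] S. S. Pratapsi, J. Gouveia, L. Novo and E. F. Galvão, "An elementary characterization of Bargmann invariants," arXiv:2506.17132, 2025.

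[8] J. Xu, "Numerical ranges of Bargmann invariants," arXiv:2506.13266, 2025.

[9] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*. Princeton University Press, 2005.

[10] J. Sjöstrand and M. Vogel, "Large bi-diagonal matrices and random perturbations," arXiv:1512.06076, 2015.

[11] V. Misra, W.-B. Gong and D. Towsley, "Fluid-based analysis of a network of AQM routers supporting TCP flows with an application to RED," *ACM SIGCOMM Comput. Commun. Rev.*, vol. 30, no. 4, 2000.

[12] G. Raina and D. Wischik, "Buffer sizes for large multiplexers: TCP queueing theory and instability analysis," in *Proc. Next Generation Internet Networks*, 2005.

[13] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[14] Å. Björck and T. Elfving, "Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations," *BIT*, vol. 19, 1979.

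[15] D. Young, "Iterative methods for solving partial difference equations of elliptic type," *Trans. Amer. Math. Soc.*, vol. 76, 1954.

[16] M. Oszmaniec, D. J. Brod and E. F. Galvão, "Measuring relational information between quantum states, and applications," *New J. Phys.*, vol. 26, 013053, 2024.

[17] W. Hoeffding, "A combinatorial central limit theorem," *Ann. Math. Statist.*, vol. 22, no. 4, 1951.

[18] L. Katz, "A new status index derived from sociometric analysis," *Psychometrika*, vol. 18, no. 1, 1953.
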